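\documentclass[aps,prx,reprint,nofootinbib]{revtex4-2}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{physics}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\sA}{\mathsf A}
\newcommand{\sB}{\mathsf B}
\newcommand{\sL}{\mathsf L}
\newcommand{\sS}{\mathsf S}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\cT}{\mathcal T}
\newcommand{\cV}{\mathcal V}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cG}{\mathcal G}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\E}{\mathbb E}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{The R\'enyi Hierarchy of Coherent Information\\ Characterizes Qubit Stabilizer Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For a qubit stabilizer code under Pauli noise made of independent events, the R\'enyi coherent information is nondecreasing in the integer R\'enyi index. The same quantity is also used to estimate thresholds of nonstabilizer codes, so it is natural to ask which other codes obey this hierarchy.
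We answer this for all codes that encode one or more qubits into qubits. First, the hierarchy holds under all independent single-qubit Pauli events, with arbitrary site-dependent rates, if and only if the code is a stabilizer code together with decoupled spectator qubits. Second, when events of arbitrary weight are allowed, the inequality between orders one and two already singles out stabilizer codes. A code at infidelity $\delta$ from the nearest stabilizer code violates it, for some such noise, by at least a universal constant times $\delta\log(e/\delta)$, and this rate is optimal. Third, the failure can reach the thresholds. We dress the toric code with ancillas and an on-site unitary arbitrarily close to the identity. Under uniform phase flips, its decoding threshold moves arbitrarily little, all its R\'enyi thresholds of integer order $n\geq2$ become arbitrarily small, and the thresholds up to any prescribed order strictly decrease with $n$.
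\end{abstract}

\maketitle

\section{Introduction}

The R\'enyi coherent information $I_c^{(n)}$ turns the decodability of a noisy code into a question about an $n$-replica partition function~\cite{Fan}. Vijay, Colmenarez, and Lee~\cite{VCL} recently proved that
\begin{align}
I_c^{(1)}\leq I_c^{(2)}\leq I_c^{(3)}\leq\cdots
\label{eq:hier}
\end{align}
for every qubit stabilizer code under independent-event Pauli noise. R\'enyi thresholds are then upper bounds on the decoding threshold. Yang, Lensky, and Jian~\cite{YLJ} obtained related orderings of replica correlations for $n\geq2$, including some correlated noise and a rotor model.

Both works discuss how the ordering can fail when the noise is changed. The role of the code has, to our knowledge, not been examined. It matters because R\'enyi diagnostics are also applied to Sachdev--Ye--Kitaev codes~\cite{SYK}, fractional quantum Hall states~\cite{FQH}, and non-Abelian topological order~\cite{Sajith}. Which codes obey Eq.~\eqref{eq:hier}? And if a code violates it at finite size, are its thresholds still ordered, at least near a stabilizer code?

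We show that the stabilizer assumption is necessary. Theorem~\ref{thm:local} classifies the codes that obey Eq.~\eqref{eq:hier} under all single-qubit independent-event noise: they are the stabilizer codes, possibly with decoupled spectator qubits. Theorem~\ref{thm:robust} allows events of any weight and needs only the first inequality. It bounds the violation from below in terms of the distance to a stabilizer code, uniformly in the numbers of physical and logical qubits. These two theorems use noise adapted to the code. Theorem~\ref{thm:toric} treats uniform phase flips, and reverses the order of the thresholds by a weak on-site rotation of the toric code with ancillas.

The closest earlier characterization is that of Tirrito \emph{et al.}~\cite{Tirrito}: a pure state is a stabilizer state exactly when its entanglement spectrum is flat along its whole Clifford orbit. Cao~\cite{Cao} gives a related obstruction for codes. Our hypothesis does not say that any spectrum is flat. It concerns a difference of entropies, in which nonflatness can cancel, and Theorem~\ref{thm:local} permits no entangling operation. The quantitative argument borrows from stabilizer testing~\cite{GNW} and from the theory of approximate subgroups~\cite{Fournier}. The toric-code example uses the familiar fact that a rare component of high purity can dominate R\'enyi entropies (see, e.g., Ref.~\cite{LMW}).

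\section{Converse for single-qubit noise}

A \emph{code} is an isometry $V:\mathbb C^d\to(\mathbb C^2)^{\otimes N}$ with $d=2^k$ and $k\geq1$. Put $\Pi:=VV^\dagger$ and $D:=2^N$. Applying $V$ to half of a maximally entangled pair gives a pure state $\Psi_{RQ}$. After noise acts on $Q$, we set
\begin{align}
I_c^{(n)}:=H_n(Q)-H_n(RQ),
\end{align}
where $H_n$ is the R\'enyi entropy, $H_1$ is the von Neumann entropy, and logarithms are natural.

Label the Hermitian Pauli strings $W_u$ by $u\in\mathbb F_2^{2N}$, and let $\perp$ denote the symplectic complement. \emph{Independent-event noise} is a finite composition of channels $\rho\mapsto(1-p_a)\rho+p_aW_{u_a}\rho W_{u_a}$. It is \emph{single-qubit} if every $u_a$ has weight one.

\begin{theorem}[Classification]
\label{thm:local}
The following are equivalent for a code.

(i) Equation~\eqref{eq:hier} holds under all single-qubit independent-event noise.

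(ii) Equation~\eqref{eq:hier} holds whenever each qubit is left alone, fully dephased in a Pauli basis, or fully depolarized.

(iii) The qubits split as $Q=Q_1\sqcup Q_2$, with $Q_2$ possibly empty, so that $\Pi$ is the product of a stabilizer-code projector on $Q_1$ and a pure state on $Q_2$.
\end{theorem}

Clearly (i) implies (ii). Under (iii) and single-qubit noise, the entropy of $Q_2$ cancels from $I_c^{(n)}$, so (i) follows from Ref.~\cite{VCL}. The remaining implication rests on the standard duality between a channel and its complement.

For a subspace $\sA\subseteq\mathbb F_2^{2N}$, let $\cT_\sA$ apply each element of a basis of $\sA^\perp$ independently with probability $1/2$. This channel fixes $W_u$ for $u\in\sA$ and annihilates all other Pauli strings. Write $I_n(\sA)$ for the resulting $I_c^{(n)}$.

\begin{lemma}[Complementarity]
\label{lem:dual}
For every code, $I_n(\sA^\perp)=-I_n(\sA)$.
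\end{lemma}

\begin{proof}
After a Clifford transformation, $Q=BCE$, and $\sA$ is generated by all Paulis on $B$ and all $Z$ operators on $C$. Then $\sA^\perp$ has the same form with $E$ in place of $B$. With $C$ measured in the $Z$ basis, $I_n(\sA)=H_n(BC)-H_n(RBC)$. Each outcome leaves $RBE$ pure, so this equals $H_n(REC)-H_n(EC)$.
\end{proof}

An inequality in Eq.~\eqref{eq:hier} that holds for both $\cT_\sA$ and $\cT_{\sA^\perp}$ is therefore an equality. We now assume (ii) and derive (iii) in three steps. Put $M_u:=V^\dagger W_uV$, and let $\sL$ be the subspace of those $u$ for which $W_u$ preserves the code. A \emph{restriction} of $u$ replaces some of its single-qubit factors by the identity.

\begin{proof}[Step I: minimal Paulis preserve the code]
Suppose that $M_u$ is not a scalar, while $M_v$ is a scalar for every proper restriction $v$ of $u$. We show that $u\in\sL$.

Let $\sA$ be spanned by the $w$ single-qubit factors of $u$. Both $\cT_\sA$ and $\cT_{\sA^\perp}$ occur in (ii), so $I_n(\sA)=\log(c/d)$ with $c$ independent of $n$. The channel $\cT_\sA$ measures these factors and forgets the other qubits. By minimality, the outcome $x\in\{\pm1\}^w$ has logical effect
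\begin{align}
E_x=p_xI+\chi_x\Gamma,\qquad\chi_x:=\prod_ix_i,
\end{align}
where $\Gamma\neq0$ is the traceless part of $2^{-w}M_u$. Its eigenvalues $\gamma_1,\dots,\gamma_d$ take both signs, so $E_x\geq0$ forces $p_x>0$. Define $t_{xj}:=(p_x+\chi_x\gamma_j)/c\geq0$. Constancy of $I_n(\sA)$ reads
\begin{align}
\sum_{x,j}t_{xj}^n=\frac dc\sum_xp_x^n\qquad(n\geq1).
\label{eq:moments}
\end{align}
The case $n=2$ gives $c>1$. Distinct geometric sequences are linearly independent. Hence every nonzero $t_{xj}$ equals some $p_{x'}$, and the number of nonzero $t_{xj}$ is $\nu=2^{k+w}/c<2^{k+w}$. In particular some $t_{x_0j_0}$ vanishes. Moreover $c=2^{k+w}/\nu$ lies in $2\mathbb Z_{(2)}$, where $\mathbb Z_{(2)}$ is the ring of rationals with odd denominator.

Let $\Lambda\subset\mathbb R$ be the $\mathbb Z_{(2)}$-span of the $p_x$. It is a nonzero free module, so $\Lambda\neq2\Lambda$. Since $t_{xj}\in\Lambda$,
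\begin{align}
p_x+\chi_x\gamma_1=c\,t_{x1}\in2\Lambda .
\end{align}
Thus $\gamma_1\in\Lambda$, and all the generators $p_x$ are congruent to $\gamma_1$ modulo $2\Lambda$. It follows that $\Lambda/2\Lambda$ has two elements, which we call even and odd, and that every $p_x$ is odd. So $t_{xj}$ is even exactly when it vanishes.

Take any $j$ with $\gamma_j\neq\gamma_{j_0}$. Then $t_{x_0j}$ is positive and odd, and for every $x$,
\begin{align}
t_{xj}-t_{xj_0}=\chi_x\chi_{x_0}\,t_{x_0j}.
\end{align}
One of the two terms on the left is therefore zero, and it must be the smaller one. Hence $t_{xj_0}=0$ when $\chi_x=\chi_{x_0}$, and $t_{xj}=0$ otherwise. The two operators $\sum_{\chi_x=\pm1}E_x$ thus have orthogonal supports. They sum to $I$, so their difference $M_u$ is unitary, which means that $u\in\sL$.
\end{proof}

\begin{proof}[Step II: a Clifford encoder]
For every $u$ there is a restriction $v$ of $u$ such that
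\begin{align}
v\in\sL,\qquad M_u\in\mathbb C\,M_v .
\label{eq:factor}
\end{align}
If $M_u$ is a scalar, take $v=0$. Otherwise Step~I gives a nonzero restriction $u_1\in\sL$. Then $M_u=M_{u_1}M_{u+u_1}$, and we use induction on the weight.

The $M_u$ span all logical operators, and by Eq.~\eqref{eq:factor} so do those with $u\in\sL$. Choose a Clifford frame $U$ in which $\sL$ is generated by all Paulis on $k'$ qubits and the $Z$ operators on $r$ further qubits. The latter commute with $\sL$ and hence act as scalars on the code. Therefore $k'=k$. After a choice of signs and of logical basis,
\begin{align}
V\ket\psi=U\big(\ket\psi\ket{0^r}\ket\phi\big)
\label{eq:encoder}
\end{align}
for a fixed, possibly nonstabilizer, state $\ket\phi$.
\end{proof}

\begin{proof}[Step III: the remaining state decouples]
In Eq.~\eqref{eq:encoder}, replace $\ket\psi$ and $\ket\phi$ by halves of Bell pairs, with references $R$ and $R'$. This gives a stabilizer state $\ket G_{RQR'}$. Projecting $R'$ onto $\ket{\bar\phi}$ recovers $\Psi$. For each $v\in\sL$, the operator $M_v^{\mathsf T}\otimes W_v\otimes I$ stabilizes $\ket G$.

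Every stabilizer state becomes a graph state under single-qubit Clifford gates~\cite{VdN}. Its generators are then $g_a=X_a\prod_{b\sim a}Z_b$. Suppose that the graph connects $R$ to $R'$, and let $a_0,\dots,a_m$ be a shortest such path. It is induced and its interior lies in $Q$. As in the usual localization of entanglement along a path, consider
\begin{align}
g:=\prod_{i\text{ even}}g_{a_i},\qquad\tilde g:=\prod_{i\text{ odd}}g_{a_i}.
\end{align}
Both act as $I$ or $X$ on the interior of the path, and as $I$ or $Z$ off the path. At $a_0$ they act as $X$ and $Z$, respectively. Undo the single-qubit gates. The $R$ parts $P,\tilde P$ of these two stabilizers anticommute. Their $Q$ parts lie in a common subspace $\sA$ spanned by one Pauli on each qubit.

For $v\in\sA\cap\sL$, both stabilizers commute with $M_v^{\mathsf T}\otimes W_v\otimes I$, and their $Q$ parts commute with $W_v$. So $P^{\mathsf T}$ and $\tilde P^{\mathsf T}$ commute with $M_v$. Since $\sA$ is closed under restriction, Eq.~\eqref{eq:factor} extends this to all $v\in\sA$. The span of these $M_v$ contains $V^\dagger\ketbra xV$ for every joint eigenvector $\ket x$ of $\sA$, and at least one such operator has rank one. Its range is a common eigenvector of $P^{\mathsf T}$ and $\tilde P^{\mathsf T}$, which is impossible.

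No path joins $R$ to $R'$. Hence $\ket G$ is a product of stabilizer states on $RQ_1$ and $Q_2R'$ for some partition of $Q$. Projecting $R'$ onto $\ket{\bar\phi}$ gives (iii).
\end{proof}

\section{Quantitative converse}

Events acting on several qubits also detect the spectators. For example, let $V\ket\psi=\ket\psi\ket\phi$ and apply $X_1X_2$ with probability $1/2$. Then $I_c^{(n)}$ is the R\'enyi entropy of an $X$ measurement on $\ket\phi$. It strictly decreases with $n$ whenever $0<|\langle\phi|X|\phi\rangle|<1$.

To state the general result, define
\begin{align}
\cV&:=\max_\sA\,[I_1(\sA)-I_2(\sA)],\\
\delta&:=1-\max_{\Pi_0}\Tr(\Pi\Pi_0)/d,
\end{align}
where $\Pi_0$ ranges over stabilizer-code projectors of rank $d$.

\begin{theorem}[Stability]
\label{thm:robust}
(a) If a code is not a stabilizer code, then for each $n\in\{1,2\}$ some single Pauli event of probability $1/2$ gives $I_c^{(n)}>I_c^{(n+1)}$.

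(b) There is a constant $c_0>0$, independent of $N$ and $k$, such that every code satisfies
\begin{align}
\cV\geq c_0\,\delta\log(e/\delta).
\label{eq:robust}
\end{align}
\end{theorem}

The order in $\delta$ cannot be improved, even if the violation is maximized over all Pauli channels (Appendix~\ref{app:entropy}). The proof gives a very small $c_0$, which we have not optimized.

We use the terms of the Shor--Laflamme enumerators~\cite{SL},
\begin{align}
\alpha(u):=(\Tr M_u/d)^2,\qquad\beta(u):=\Tr M_u^2/d,
\end{align}
which satisfy $0\leq\alpha\leq\beta\leq1$. Expanding $\Pi$ in Pauli strings gives the MacWilliams identity
\begin{align}
\beta(u)=\frac dD\sum_v(-1)^{[u,v]}\alpha(v).
\label{eq:macw}
\end{align}
Thus $\sum\beta=d^2\sum\alpha=dD$, and Parseval's identity gives $\sum\beta^2=d^2\sum\alpha^2$. We may therefore define
\begin{align}
\cM:=\frac1{dD}\sum_u\beta(1-\beta)=\frac dD\sum_u\alpha(1-\alpha).
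\label{eq:M}
\end{align}
This is a version for codes of the linear stabilizer entropy~\cite{Leone}. If $\cM=0$, exactly $D/d$ Pauli strings act as $\pm1$ on the code, so it is a stabilizer code.

Let $g(\sA):=I_2(\sA)-I_1(\sA)$. By Lemma~\ref{lem:dual}, $|g(\sA)|\leq\cV$. For $\sA=\{0,u\}$ write $g(u)$. This channel records only the outcome of measuring $W_u$. Let $\lambda_j$ be the eigenvalues of $M_u$ and $h$ the binary entropy. The entropy of the outcome conditioned on $R$ is $\bar h(u):=d^{-1}\sum_jh(\frac{1+\lambda_j}2)$, and
\begin{align}
g(u)=\log\frac{1+\beta}{1+\alpha}-h\Big(\frac{1+\sqrt\alpha}2\Big)+\bar h(u).
\label{eq:g}
\end{align}
Appendix~\ref{app:entropy} proves the following two estimates.

\begin{lemma}[One Pauli]
\label{lem:one}
For every $u$,
\begin{align}
g(u)\geq r(u):=\frac16\beta(1-\beta)-\frac{4d^2}{25}\alpha(1-\alpha).
\end{align}
\end{lemma}

\begin{lemma}[Random subspace]
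\label{lem:random}
$\cM\leq750\,\cV^{1/3}$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:robust}(a)]
Here $\cM>0$. Equation~\eqref{eq:M} gives $\sum_ur(u)=dD\cM/150$, so $g(u)>0$ for some $u$. By Lemma~\ref{lem:dual}, the channel $\cT_{u^\perp}$ violates the first inequality. This channel is the single event $W_u$.

For the second inequality, Eq.~\eqref{eq:M} provides a $u$ with $0<\beta<1$ and $\beta(1-\beta)\geq4\alpha(1-\alpha)$. For $\sA=\{0,u\}$,
\begin{align}
e^{2[I_3(\sA)-I_2(\sA)]}=\frac{1+\beta(1-\beta)/(1+\beta)^2}{1+\alpha(1-\alpha)/(1+\alpha)^2}>1,
\end{align}
and Lemma~\ref{lem:dual} applies again.
\end{proof}

For part (b), put $v_0:=10^{-9}e^{-120}$. If $\cV\geq v_0$, Eq.~\eqref{eq:robust} holds with $c_0=v_0$. Otherwise Lemma~\ref{lem:random} gives $\frac43\cM\leq e^{-40}$. We first locate a nearby stabilizer code, and then use its Pauli operators to improve the rate.

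\begin{proof}[Step I: a nearby stabilizer code]
Let $\sB:=\{u:\beta(u)\geq15/16\}$, which contains $0$. Since $\sum_{u\notin\sB}\beta\leq16\cM dD$, we have $|\sB|>\frac89dD$. The function
\begin{align}
\sqrt{1-\beta(u)}=\|W_u\Pi W_u-\Pi\|_2/\sqrt{2d}
\end{align}
is subadditive. So $\beta\geq3/4$ on $\sL_0:=\sB+\sB$, and $|\sL_0|\leq\frac43dD<\frac32|\sB|$.

Freiman's small-doubling argument shows that $\sL_0$ is a subspace. Indeed, for $x\in\sL_0$ we have $|\sB\cap(x+\sB)|\geq2|\sB|-|\sL_0|>|\sB|/2$. Two such sets must meet, so $x+y\in\sL_0$ for all $x,y\in\sL_0$. Being a power of two, $|\sL_0|$ equals $dD$.

Put $\sS:=\sL_0^\perp$, so $|\sS|=D/d$. Equation~\eqref{eq:macw} and $\beta\geq3/4$ on $\sL_0$ give, for uniform averages,
\begin{align}
\E_\sS\alpha=\E_{\sL_0}\beta\geq1-\tfrac43\cM .
\label{eq:avg}
\end{align}
More than half of $\sS$ therefore has $\alpha>1/2$, and these elements span $\sS$. As in Ref.~\cite{GNW}, they commute, because anticommuting strings obey $\alpha(u)+\alpha(v)\leq1$. Hence $\sS\subseteq\sL_0$ is a stabilizer subspace, and $\E_\sS\alpha$ is the collision probability of its syndrome in the state $\Pi/d$. If the likeliest syndrome has probability $1-q$, then
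\begin{align}
\delta\leq q\leq\tfrac43\cM,\qquad\E_\sS\alpha\geq1-2q .
\label{eq:q}
\end{align}
\end{proof}

\begin{proof}[Step II: the optimal rate]
We have $|\sL_0\setminus\sS|\geq3|\sS|$ and $\sum_u\alpha=|\sS|$. By Eqs.~\eqref{eq:avg} and \eqref{eq:q}, the averages of $1-\beta$ and $\alpha$ over $\sL_0\setminus\sS$ are at most $8q/3$ and $2q/3$. Equation~\eqref{eq:g} gives $\bar h\leq g+(1-\beta)+\alpha$, so
\begin{align}
\E_{\sL_0\setminus\sS}\,\bar h\leq\cV+\tfrac{10}3q .
\end{align}
For $s\in\sS$ and $\ell\in\sL_0\setminus\sS$, the strings $W_\ell$ and $W_{\ell+s}$ commute, and their outcomes determine that of $W_s$. Subadditivity of conditional entropy gives $\bar h(s)\leq\bar h(\ell)+\bar h(\ell+s)$. Averaging over $\ell$ yields $\bar h(s)\leq2\cV+\frac{20}3q$.

Let $q_s$ be the probability that $W_s$ disagrees with the likeliest syndrome. Then $q_s\leq q$ and $\E_\sS q_s=q/2$, so concavity gives $\E_\sS h(q_s)\geq h(q)/2$. By Eq.~\eqref{eq:g},
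\begin{align}
\cV\geq-g(s)\geq h(q_s)-\bar h(s)-(1-\alpha(s)).
\end{align}
Averaging over $s$ gives $3\cV\geq h(q)/2-9q$. Since $\delta\leq q\leq e^{-40}$, the right side is at least $\frac14\delta\log(e/\delta)$. This proves part (b).
\end{proof}

\section{Reversed thresholds}

We now take noise that is the same on every qubit: independent phase flips of probability $p\leq1/2$. Let $\cZ$ be the space of binary cycles on the $L\times L$ square torus. The four toric-code states are the uniform superpositions of $\ket x$, $x\in\cZ$, over each homology class.

Attach $m+1$ ancillas in the state $\ket0\ket+^{\otimes m}$ to each edge. The result is still a stabilizer code. We \emph{dress} it by applying the same unitary $U$ to the $m+2$ qubits of every edge. Define $p_c^{(n)}$ as the supremum of the $p$ for which $I_c^{(n)}\to\log4$ as $L\to\infty$. Let $p_{\rm TC}$ be the value of $p_c^{(1)}$ without dressing. It is positive, and numerically close to $0.11$~\cite{Dennis}.

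\begin{theorem}[Reversal]
\label{thm:toric}
For every $0<\epsilon<p_{\rm TC}/2$ and integer $n_0\geq2$, there are $m$ and $U$, independent of $L$, with $\|U-I\|<\epsilon$, such that under uniform phase flips the dressed code has
\begin{gather}
p_{\rm TC}-\epsilon<p_c^{(1)}\leq p_{\rm TC},\nonumber\\
p_c^{(n)}<\epsilon\quad\text{for every integer }n\geq2,\\
p_c^{(1)}>p_c^{(2)}>\cdots>p_c^{(n_0)}>0.\nonumber
\end{gather}
\end{theorem}

\begin{proof}
Take $\eta=\zeta^m$, with $\zeta<1$ chosen below. Controlled on the edge value $x\in\{0,1\}$, let $U$ be the plane rotation taking $\ket0\ket+^{\otimes m}$ to
\begin{align}
\ket{\varphi_x}:=\sqrt{1-\eta}\,\ket0\ket+^{\otimes m}+\sqrt\eta\,\ket1\ket x^{\otimes m}.
\end{align}
Then $\|U-I\|\leq2\sqrt\eta$.

Since $\langle\varphi_0|\varphi_1\rangle=1-\eta$, discarding the ancillas leaves the toric code with phase-flip rate at most $p+\eta/2$. Conversely, $U$ commutes with phase flips of the edge qubit, so the noisy dressed code is obtained from the noisy toric code by a channel. Data processing gives $p_{\rm TC}-\eta/2\leq p_c^{(1)}\leq p_{\rm TC}$.

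For $n\geq2$, purify the noise. A qubit in the basis state $\ket y$ leaves its environment in $\sqrt{1-p}\ket0+(-1)^y\sqrt p\ket1$, with projector $\psi_y$. Put $\sigma:=(\psi_0+\psi_1)/2$. The environment of an edge with value $x$ is in the state
\begin{align}
\omega_x=\psi_x\otimes\big[(1-\eta)\,\psi_0\otimes\sigma^{\otimes m}+\eta\,\psi_1\otimes\psi_x^{\otimes m}\big].
\label{eq:omega}
\end{align}
Jointly with the whole environment $E$, the reference is classical and stores the homology class. Because $I_c^{(n)}=H_n(RE)-H_n(E)$,
\begin{align}
e^{-(n-1)I_c^{(n)}}=\Pr[x^1,\dots,x^n\text{ are homologous}],
\label{eq:replica}
\end{align}
where $(x^1,\dots,x^n)\in\cZ^n$ has weight $\prod_ew_e$ with $w_e:=\Tr(\omega_{x^1_e}\cdots\omega_{x^n_e})\geq0$.

The two terms of Eq.~\eqref{eq:omega} have Schatten $n$-norms $(1-\eta)\nu_n^m$ and $\zeta^m$, where
\begin{align}
\nu_n(p):=[(1-p)^n+p^n]^{1/n}.
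\end{align}
The rare term, which reveals $x$ to the environment, thus dominates once $\nu_n(p)<\zeta$. For $\zeta$ near one, define $p_n\in(0,1/2)$ by $\nu_n(p_n)=\zeta$. Since $\nu_n(p)$ strictly decreases in both $n$ and $p$, we have $p_2>p_3>\cdots>0$. Also $p_2\to0$ as $\zeta\to1$.

Fix $\zeta$ so that $p_2<\epsilon/2$ and $(1-2p_2)^{n_0}>3/4$. Fix $0<\xi<p_{n_0}$ smaller than half of each gap $p_n-p_{n+1}$ with $2\leq n<n_0$. Appendix~\ref{app:toric} shows that, for all sufficiently large $m$, as $L\to\infty$,
\begin{align}
I_c^{(n)}&\to\log4&&\text{if }2\leq n\leq n_0,\ p\leq p_n-\xi,\label{eq:low}\\
I_c^{(n)}&\to0&&\text{if }n\geq2,\ p\geq p_{\min(n,n_0)}+\xi.\label{eq:high}
\end{align}
Taking $m$ large enough that also $2\sqrt\eta<\epsilon$ completes the proof.
\end{proof}

\section{Conclusion and Outlook}

Among codes that encode qubits into qubits, the hierarchy of Ref.~\cite{VCL} holds for all independent-event noise precisely for stabilizer codes. Single-qubit noise already enforces this structure up to spectators. With events of arbitrary weight, the first inequality enforces it robustly. Outside this class, a R\'enyi threshold can lie far below the decoding threshold, even for a code related to the toric code by ancillas and on-site gates. The ordering of thresholds is therefore not a property of the topological phase.

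These results do not show that the ordering fails in the particular models of Refs.~\cite{SYK,FQH,Sajith}, and they do not classify the codes that obey it under homogeneous noise alone. We also leave open whether each single inequality $I_c^{(n)}\leq I_c^{(n+1)}$ with $n\geq3$ characterizes stabilizer codes, and whether Theorem~\ref{thm:local} has a robust form. Its parity argument uses all orders and the fact that $d$ is a power of two.

\appendix
\onecolumngrid
\bigskip
\begin{center}{\large\bfseries Supplemental Material}\end{center}

Appendix~\ref{app:entropy} proves Lemmas~\ref{lem:one} and \ref{lem:random} and the optimality of Eq.~\eqref{eq:robust}. Appendix~\ref{app:toric} proves Eqs.~\eqref{eq:low} and \eqref{eq:high}.

\section{Entropy estimates}
\label{app:entropy}

\subsection{One Pauli}

First let $\alpha\leq2/3$. The function
\begin{align}
\log2-h\Big(\frac{1+\sqrt x}2\Big)=\sum_{i\geq1}\frac{x^i}{2i(2i-1)}
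\end{align}
lies between $x/2+x^2/12$ and $x\log2$ on $[0,1]$. With $f(x):=\log(1+x)/x$, Eq.~\eqref{eq:g} gives
\begin{align}
g(u)\geq\beta\,[f(\beta)-\log2]-\alpha\Big[f(\alpha)-\frac12-\frac\alpha{12}\Big].
\end{align}
The function $f(x)=\int_0^1(1+tx)^{-1}dt$ is convex. Its tangent at $1$ bounds the first bracket below by $(\log2-\frac12)(1-\beta)\geq(1-\beta)/6$. The second bracket is convex, equals $1/2$ at $0$, and is less than $0.211$ at $2/3$. It is therefore at most $\frac{16}{25}(1-\alpha)$ on $[0,2/3]$. Since $d\geq2$, this gives $g\geq r$.

Now let $2/3<\alpha<1$; at $\alpha=1$ both $g$ and $r$ vanish. Changing the sign of $M_u$ if necessary, the $\lambda_j$ have mean $\sqrt\alpha$. The $d$ numbers $1-\lambda_j$ are nonnegative, so their variance obeys $\beta-\alpha\leq(d-1)(1-\sqrt\alpha)^2$. The quantity $h(\frac{1+\sqrt\alpha}2)-\bar h$ is the average relative entropy of the distributions $\frac{1\pm\lambda_j}2$ from their mean. Bounding it by the $\chi^2$ divergence gives
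\begin{align}
-g(u)\leq\frac{\beta-\alpha}{1-\alpha}\leq(d-1)\frac{1-\alpha}{(1+\sqrt\alpha)^2}\leq0.46\,(d-1)\,\alpha(1-\alpha).
\end{align}
Here $\beta(1-\beta)\leq\alpha(1-\alpha)$, and $0.46(d-1)+1/6\leq4d^2/25$ for $d\geq2$. This proves Lemma~\ref{lem:one}.

\subsection{Random subspace}

In a large code every $g(u)$ can be exponentially small. A random subspace adds up many such contributions.

If $\cV=0$, Lemma~\ref{lem:one} gives $\cM=0$. If $\cV>1/125$, the claim follows from $\cM\leq1$. Otherwise put $\theta:=\cV^{1/3}\leq1/5$. Call $u\neq0$ \emph{heavy} if $\beta(u)>\theta$ and \emph{light} otherwise. There are at most $dD/\theta$ heavy vectors, so
\begin{align}
\frac1{dD}\sum_{\rm heavy}r(u)\leq\frac\cV\theta.
\label{eq:heavy}
\end{align}

Choose $\kappa=2^{-j}$ such that $\mu:=\kappa dD$ lies in $(\theta^2/2,\theta^2]$. Let $\sA$ be the kernel of a uniformly random linear map $\mathbb F_2^{2N}\to\mathbb F_2^j$. A set of vectors of rank $i$ lies in $\sA$ with probability $\kappa^i$. Write $\tau$ for the normalized trace, and set
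\begin{align}
\cX:=\sum_{u\in\sA\ \rm light}M_u^{\mathsf T}\otimes W_u,\qquad\cY:=\frac1d\Tr_R\cX .
\end{align}
If $\sA$ contains no heavy vector, the states of $RQ$ and $Q$ after $\cT_\sA$ are $(1+\cX)/(dD)$ and $(1+\cY)/D$. For $x\geq-1$, Taylor's formula gives
\begin{align}
(1+x)\log(1+x)-x-\frac{x^2}2+\frac{x^3}6=\frac{x^4}3\int_0^1\Big(\frac{1-t}{1+tx}\Big)^3dt\in\Big[0,\frac{x^4}3\Big].
\end{align}
Combine this with $y-y^2/2\leq\log(1+y)\leq y$ for $y\geq0$. In the absence of heavy vectors we obtain
\begin{align}
g(\sA)\geq\cG:=\tfrac12\tau\cX^2+\tfrac16\tau\cX^3-\tfrac13\tau\cX^4-\tfrac12(\tau\cX^2)^2-\tfrac12\tau\cY^2-\tfrac16\tau\cY^3 .
\end{align}
The normalized partial trace contracts normalized Schatten norms, so $\tau|\cY|^3\leq\tau|\cX|^3$. Since $|x|^3-x^4\leq x^2/4$, we have $\cG\leq\tau\cX^2$ for every $\sA$. Now $\tau\cX^2$ is the sum of $\beta$ over the light vectors in $\sA$. A given light vector and a given heavy vector both lie in $\sA$ with probability $\kappa^2$. Subspaces containing a heavy vector therefore contribute at most $\mu^2/\theta$ to $\E\cG$, and
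\begin{align}
\E\cG\leq\cV+\mu^2/\theta .
\label{eq:EG}
\end{align}

It remains to compute moments. Let $T:=\sum_{\rm light}M_u^{\mathsf T}\otimes W_u$. Then $\tau T^2\leq dD$ and $\|T\|\leq(\Tr T^2)^{1/2}\leq dD$. A product of terms has zero trace unless its labels sum to zero. Three nonzero labels with sum zero have rank two, so $\E\tau\cX^3=\kappa^2\tau T^3$. The same reasoning applies to $\cY$, with $\Tr_RT/d$ in place of $T$. Hence
\begin{gather}
\E\tau\cX^2=\kappa\sum_{\rm light}\beta,\qquad\E\tau\cY^2=\kappa\sum_{\rm light}\alpha,\qquad\E(\tau\cX^2)^2\leq\mu\theta+\mu^2,\nonumber\\
|\E\tau\cX^3|\leq\mu^2,\qquad|\E\tau\cY^3|\leq\mu^2 .
\end{gather}

Four nonzero labels with sum zero are all equal, form two distinct pairs, or have rank three. Let $S_1$ and $S_2$ be the contributions of the first two types to $\tau T^4$. Then $0\leq S_1=\sum_{\rm light}\tau M_u^4\leq\sum_{\rm light}\beta$. Each paired term is bounded in absolute value by $\tau(M_u^2M_v^2)$, and $\sum_uM_u^2=dD\,I$. Thus $|S_2|\leq3(dD)^2$, and
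\begin{align}
\E\tau\cX^4=(\kappa-\kappa^3)S_1+(\kappa^2-\kappa^3)S_2+\kappa^3\tau T^4\leq\kappa\sum_{\rm light}\beta+4\mu^2 .
\end{align}
Together these estimates give
\begin{align}
\E\cG\geq\kappa\sum_{\rm light}\Big(\frac\beta6-\frac\alpha2\Big)-\frac{\mu\theta}2-3\mu^2 .
\end{align}
For light vectors $\alpha\leq1/5$, so $r\leq\beta/6-\alpha/2$. Using $r(0)=0$ and Eqs.~\eqref{eq:heavy} and \eqref{eq:EG},
\begin{align}
\frac\cM{150}=\frac1{dD}\sum_ur(u)\leq\frac\cV\theta+\frac\cV\mu+\frac\mu\theta+\frac\theta2+3\mu\leq5\theta .
\end{align}
This proves Lemma~\ref{lem:random}.

\subsection{Optimality of the rate}

Let $V\ket\psi=\ket\psi(\sqrt{1-t}\ket0+\sqrt t\ket1)$. There are finitely many two-qubit stabilizer codes, so $\delta=t$ for small $t$. Let $\rho_t$ be the noiseless state of either $RQ$ or $Q$, and let $\cN$ be any Pauli channel. Consider the two decompositions
\begin{align}
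\bar\rho:=\tfrac12(\rho_t+Z_2\rho_tZ_2)=(1-t)\rho_0+tX_2\rho_0X_2 .
\end{align}
Both ensembles have Holevo information $h(t)$. Since $\cN$ commutes with Pauli conjugation, data processing places $H_1(\cN\bar\rho)-H_1(\cN\rho_t)$ and $H_1(\cN\bar\rho)-H_1(\cN\rho_0)$ in $[0,h(t)]$. Thus $H_1(\cN\rho_t)$ is within $h(t)$ of its value at $t=0$.

The purity of $\cN\rho_t$ is proportional to a sum of squared Pauli expectations of $\rho_t$, with coefficients in $[0,1]$. The identity term equals one, and each other term changes by $O(t)$. So $H_2$ changes by $O(t)$, uniformly in $\cN$.

At $t=0$, only the joint law of a Pauli $\ell$ on the first qubit and a bit flip $s$ on the second matters, and $I_c^{(n)}=\log2-H_n(s,\ell)+H_n(s)$. If $\cN$ is independent-event noise, Ref.~\cite{VCL} gives $I_c^{(1)}\leq I_c^{(2)}$ at $t=0$, and therefore
\begin{align}
I_c^{(1)}-I_c^{(2)}\leq2h(\delta)+O(\delta).
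\end{align}
This shows that Eq.~\eqref{eq:robust} has the optimal order, even if $\cV$ is replaced by the supremum over all independent-event noise. For a general Pauli channel the claim following Theorem~\ref{thm:robust} holds only in a narrower sense. Such a channel can violate the hierarchy already at $t=0$~\cite{VCL}, and it is the additional violation that is at most $2h(\delta)+O(\delta)$.

\section{Replica model of the dressed toric code}
\label{app:toric}

\subsection{Saturated regime}

Let $2\leq n\leq n_0$ and $p\leq p_n-\xi$. Then $\zeta/\nu_n$ is bounded below one. Expand $w_e$ using Eq.~\eqref{eq:omega}, and bound every term containing the rare branch by H\"older's inequality. Uniformly in this range, as $m\to\infty$,
\begin{align}
w_e/\nu_n^{nm}=(1-2p)^j+o(1),
\end{align}
where $j\leq n$ counts the changes in the cyclic sequence $x_e^1,\dots,x_e^n$. For large $m$, the smallest possible edge weight $w_{\min}$ is therefore at least $0.7$ times the largest.

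Given the cycles, declare each edge active independently with probability $1-w_{\min}/w_e\leq0.3$. Conditioned on the active set, the weight depends on the cycles only through their values on active edges. It is unchanged if a cycle avoiding the active set is added to any one replica.

Every homology class contains such a cycle unless the active edges contain a noncontractible self-avoiding dual loop. That event has probability at most $L^2\sum_{j\geq L}4\cdot3^{j-1}(0.3)^j$, which tends to zero. Outside it, the $n$ homology classes are independent and uniform. The probability in Eq.~\eqref{eq:replica} thus tends to $4^{1-n}$, proving Eq.~\eqref{eq:low}.

\subsection{Regime dominated by the rare branch}

We use the following form of the Koteck\'y--Preiss theorem~\cite{KP}. Suppose that a finite hard-core polymer gas with real weights satisfies $\sum_{\gamma'\nsim\gamma}|z(\gamma')|e^{2|\gamma'|}\leq|\gamma|$ for every polymer $\gamma$, where $\nsim$ denotes incompatibility. Then its partition function $\Xi$ is positive, and $\log\Xi=\sum_C\Phi(C)$ is a sum over clusters. Each $\Phi(C)$ depends only on the weights of the polymers in $C$, and
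\begin{align}
\sum_{C\nsim\gamma}|\Phi(C)|\,e^{\sum_{\gamma'\in C}|\gamma'|}\leq|\gamma| .
\label{eq:KP}
\end{align}

Write $\omega_0=\eta(P+K)$, where $P:=\psi_0\otimes\psi_1\otimes\psi_0^{\otimes m}$ has rank one. Let $F:=Z\otimes I\otimes Z^{\otimes m}$, so that $\omega_1=F\omega_0F$. Fix a small absolute constant $a$. Throughout the range of Eq.~\eqref{eq:high}, for all sufficiently large $m$,
\begin{align}
\|K\|\leq\|K\|_n\leq(\nu_n/\zeta)^m\leq a^2,\qquad\|PFP\|=(1-2p)^{m+1}\leq a^2 .
\end{align}
The required $m$ is independent of $n$, because $\nu_n\leq\nu_{n_0}$ for $n\geq n_0$.

Put $y^r:=x^r+x^{r+1}\in\cZ$, with $r$ taken modulo $n$. Then $w_e=\eta^n\Tr\prod_r(P+K)F^{y_e^r}$. Every tuple with $\sum_ry^r=0$ arises equally often. Impose this constraint by averaging $(-1)^{b\cdot\sum_ry^r}$ over all binary edge vectors $b$. Similarly, impose homological triviality of every $y^r$ by averaging $\prod_r\chi_r(y^r)$ over characters $\chi_r$ of the homology group. Equation~\eqref{eq:replica} becomes
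\begin{align}
e^{-(n-1)I_c^{(n)}}=\frac{\E_{b,\chi}\Xi(b,\chi)}{\E_b\,\Xi(b,1)},\qquad
\Xi(b,\chi):=\sum_{y\in\cZ^n}\prod_r(-1)^{b\cdot y^r}\chi_r(y^r)\prod_e\Tr\prod_r(P+K)F^{y_e^r}.
\label{eq:Xi}
\end{align}

Expand each $P+K$. Mark the site $(e,r)$ if $K$ is chosen there or $y_e^r=1$. Two sites are adjacent if their edges share a vertex or coincide, and their indices $r$ differ cyclically by at most one. This graph has $2nL^2$ sites and degree at most $20$.

An unmarked site carries the rank-one factor $P$, so each trace factorizes over maximal runs of marked sites. In a run, every $K$ costs $a^2$, and so does every $PF$ followed by $P$. Each remaining $PF$ directly precedes a $K$. A run of length $j$ therefore has weight at most $a^j$ in absolute value. The same bound holds when all $n$ sites of an edge are marked: cut the trace at a factor $P$ if there is one, and otherwise use H\"older's inequality.

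The cycle constraints and the signs in Eq.~\eqref{eq:Xi} also factorize over connected components of marked sites. Hence $\Xi(b,\chi)$ is a gas of connected sets $\gamma$, incompatible when they overlap or are adjacent. Each site has three marked states, so $|z(\gamma)|\leq(3a)^{|\gamma|}$. At most $20^{2j}$ connected sets of size $j$ contain a given site. The Koteck\'y--Preiss condition therefore holds once $a$ is small enough.

A cycle with fewer than $L$ edges is homologically trivial, so $z(\gamma)$ is independent of $\chi$ when $|\gamma|<L$. Applying Eq.~\eqref{eq:KP} to each single site gives
\begin{align}
|\log\Xi(b,\chi)-\log\Xi(b,1)|\leq4nL^2e^{-L}
\end{align}
for all $b$ and $\chi$. All these partition functions are positive, so the ratio in Eq.~\eqref{eq:Xi} tends to one. This proves Eq.~\eqref{eq:high}.

\begin{thebibliography}{99}
\bibitem{Fan} R. Fan, Y. Bao, E. Altman, and A. Vishwanath, Diagnostics of mixed-state topological order and breakdown of quantum memory, PRX Quantum \textbf{5}, 020343 (2024).
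\bibitem{VCL} A. Vijay, L. Colmenarez, and J. Y. Lee, Hierarchy of R\'enyi coherent information in stabilizer codes, arXiv:2609.11930.
\bibitem{YLJ} Z. Yang, Y. D. Lensky, and C.-M. Jian, A mechanism for the R\'enyi hierarchy of decoherence-induced phase transitions, arXiv:2609.30377.
\bibitem{SYK} J. Kim, E. Altman, and J. Y. Lee, Error threshold of Sachdev--Ye--Kitaev models from strong-to-weak parity symmetry breaking, Phys. Rev. B \textbf{114}, L051101 (2026).
\bibitem{FQH} Z. Wang, R. Fan, T. Wang, S. J. Garratt, and E. Altman, Fractional quantum Hall states under density decoherence, arXiv:2510.08490.
\bibitem{Sajith} R. Sajith, Y. Li, Z. Song, T.-C. Lu, and C. Zhang, Fusion-assisted decoding of non-Abelian topological order, arXiv:2610.05901.
\bibitem{Tirrito} E. Tirrito \emph{et al.}, Quantifying non-stabilizerness through entanglement spectrum flatness, arXiv:2304.01175.
\bibitem{Cao} C. Cao, Non-trivial area operators require non-local magic, arXiv:2306.14996.
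\bibitem{GNW} D. Gross, S. Nezami, and M. Walter, Schur--Weyl duality for the Clifford group with applications, Commun. Math. Phys. \textbf{385}, 1325 (2021).
\bibitem{Fournier} J. J. F. Fournier, Sharpness in Young's inequality for convolution, Pacific J. Math. \textbf{72}, 383 (1977).
\bibitem{LMW} N. Linden, M. Mosonyi, and A. Winter, The structure of R\'enyi entropic inequalities, Proc. R. Soc. A \textbf{469}, 20120737 (2013).
\bibitem{VdN} M. Van den Nest, J. Dehaene, and B. De Moor, Graphical description of the action of local Clifford transformations on graph states, Phys. Rev. A \textbf{69}, 022316 (2004).
\bibitem{SL} P. Shor and R. Laflamme, Quantum analog of the MacWilliams identities for classical coding theory, Phys. Rev. Lett. \textbf{78}, 1600 (1997).
\bibitem{Leone} L. Leone, S. F. E. Oliviero, and A. Hamma, Stabilizer R\'enyi entropy, Phys. Rev. Lett. \textbf{128}, 050402 (2022).
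\bibitem{Dennis} E. Dennis, A. Kitaev, A. Landahl, and J. Preskill, Topological quantum memory, J. Math. Phys. \textbf{43}, 4452 (2002).
\bibitem{KP} R. Koteck\'y and D. Preiss, Cluster expansion for abstract polymer models, Commun. Math. Phys. \textbf{103}, 491 (1986).
\end{thebibliography}

\end{document}
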